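\documentclass[letterpaper, 9pt, journal, twoside]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{definition}{\bf Definition}
\newtheorem{lemma}{\bf Lemma}

\title{A Short Proof that a Differential Drive Robot Captures an Equally Fast Evader in Bounded Convex Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider a turn-based game with complete information in which a Differential Drive Robot (DDR) tries to collide with an equally fast omnidirectional evader. The players are unit disks whose centers move in a compact convex planar set of diameter $D$. Ruiz and Isler proved that the DDR wins in $O(D^2)$ unit steps. We give a shorter proof, in which the DDR chases a slightly scaled copy of the evader using a single steering rule. The same proof lowers the bound to $O(D^{3/2})$.
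\end{abstract}

\begin{IEEEkeywords}
Pursuit-Evasion, Lion and Man, Nonholonomic Robots.
\end{IEEEkeywords}

\section{INTRODUCTION}

We revisit a lion-and-man game in which the lion is a Differential Drive Robot (DDR). The two players are unit disks with equal top speed, and they move in turns in a bounded convex environment. The difficulty is that the DDR gives up speed whenever it steers, while the evader changes direction for free.

Ruiz and Isler \cite{RI} introduced this game. Their main theorem states that, once it is suitably placed on a longest chord, the DDR captures the evader in $O(D^2/(k_hk_v))$ steps. Here $D$ is the diameter of the playing space, $k_h=0.056$ and $k_v=0.0156$. Their DDR guards a line, and restores a prescribed heading and a prescribed offset from the evader in every turn. Depending on how the evader has moved, it either advances the line or pushes the evader along it. The two constants come from numerically optimizing the advancing maneuver.

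Our proof starts from one observation. Scale the evader's position by the factor $1-1/(4D)$ about the midpoint of a longest chord, and call the result the \emph{shadow}. The shadow is so close to the evader that it suffices to chase the shadow. It is strictly slower than the DDR, so the DDR can keep pace with it horizontally while driving on a slight upward slope. It also keeps clear of the walls on its left and right, which leaves the DDR room to reverse. The DDR therefore stays underneath the shadow and climbs until the two are level.

This argument needs no guarded line, no classification of the evader's moves, no second notion of progress and no optimization. It gives capture in $O(D^{3/2})$ unit steps from every initial configuration. This implies the theorem of \cite{RI}, and answers the question raised there of whether the capture time can be improved.

\subsection{Related Work}

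In the classical strategy for a circular arena, the lion stays on the radius through the man \cite{LITTLEWOOD}. Our shadow lies on such a radius too, at a fixed fraction of its length. Alonso et al.\ \cite{ALONSO} showed that an omnidirectional lion of unit speed comes within distance $c$ of the man in time $O(r\log(r/c))$, where $r$ is the radius of the arena. A DDR that is faster than the evader and plays in the whole plane was treated in \cite{RMM}.

The closest work is \cite{RI}, which contains the only earlier proof of the theorem that we know. We borrow three ideas from it: starting on a longest chord, following the evader in the direction of that chord, and moving sideways by combining forward and backward motions. Advancing while following a projection is also the basis of the rook's strategy for omnidirectional pursuers \cite{TOOLKIT,BERRY}, and the lions of Abrahamsen et al.\ \cite{ABRAHAMSEN} spend their spare speed in a similar way. Our proof does not rely on any result from these papers.

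\section{PROBLEM FORMULATION}

The game is that of \cite{RI}. Two unit disks, a DDR and an evader, move in a compact convex workspace in the plane. The admissible positions of their centers form a compact convex set $Q$, and we identify each player with its center. The players alternate turns of duration $1$, beginning with the evader. A \emph{step} consists of one turn of each. Both have maximum speed $1$, and each always knows the other's configuration. The DDR \emph{captures} the evader as soon as the disks touch, that is, as soon as the centers are at distance at most $2$.

\section{PRELIMINARIES}

This section fixes the model and the coordinates, and defines the shadow.

\subsection{Model}

The position $p=(x,y)$ and the heading $\theta$ of the DDR obey
\begin{equation}
\dot x=v\cos\theta,\quad \dot y=v\sin\theta,\quad |v|+R|\dot\theta|\le 1,
\end{equation}
where $R\le 1$ is the distance from the center of the disk to a wheel. Acceleration is not limited. We use only two motions: driving straight at unit speed, forward or backward, and rotating in place at unit angular speed.

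\subsection{Playing space}

Let $D$ be the diameter of $Q$. We assume $D>2$, since otherwise the game begins with a capture. Choose coordinates in which
\[
L=[-D/2,D/2]\times\{0\}
\]
is a longest segment in $Q$. The origin belongs to $Q$, so every point of $Q$ has norm at most $D$. Moreover, \emph{every point of $Q$ projects vertically onto a point of $L$}, since otherwise it would be farther than $D$ from one end of $L$.

\subsection{Notion of a shadow}

We measure time with a clock that runs only while the DDR plays, so that its $k$th turn is the interval $[k-1,k]$. A motion cut off by the end of one turn is resumed in the next.

Let $e_k$ be the evader's position after $k$ moves, and let $e(t)$ be the piecewise linear path with $e(k)=e_k$. This path lies in $Q$ and has speed at most $1$. During the DDR's $k$th turn the evader stands at $e_k$, within distance $k-t\le1$ of $e(t)$. Since the evader moves first, the DDR knows $e(t)$ at time $t$.

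\begin{definition}[Shadow]
Let $\lambda=1-\frac{1}{4D}$. The \emph{shadow} is the point $s(t)=(a(t),b(t))=\lambda e(t)$.
\end{definition}

The shadow has speed at most $\lambda$, and
\begin{equation}
\label{eq:close}
|s(t)-e(t)|\le(1-\lambda)D=\tfrac14 .
\end{equation}

\section{THE CAPTURE STRATEGY}

The strategy has two stages. It uses the angle $\alpha=1/(80\sqrt D)$, which satisfies
\begin{equation}
\label{eq:alpha}
2\alpha\le\tfrac1{40},\qquad \cos\alpha\ge1-\tfrac{\alpha^2}{2}\ge\lambda .
\end{equation}

In the first stage, the DDR goes to the origin and takes the heading $\theta=0$, which needs time at most $D+2\pi$. It then drives along $L$ toward the moving point $(a,0)$. That point moves continuously and stays in $L$, so the DDR meets it within a further time $D/2$. Thus at some time $T_0\le\frac32D+2\pi$ we have $x=a$ and $y=0$. Reversing the $y$-axis if necessary, we assume $b(T_0)\ge0$.

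In the second stage, the DDR has two modes:
\begin{itemize}
\item \emph{Right}: drive forward with heading $\alpha$, so $\dot p=(\cos\alpha,\sin\alpha)$.
\item \emph{Left}: drive backward with heading $-\alpha$, so $\dot p=(-\cos\alpha,\sin\alpha)$.
\end{itemize}
It divides the time after $T_0$ into \emph{slots} of length $\frac1{20}$ and obeys the following rule.
\begin{quote}
\emph{At the start of a slot, select Right if $a\ge x$ and Left otherwise. Rotate to the selected heading if necessary, and drive for the rest of the slot.}
\end{quote}
By (\ref{eq:alpha}), each rotation takes time at most $\frac1{40}$, which is half a slot.

We analyze the path given by this rule in the whole plane, ignoring walls and collisions. Lemma \ref{lm:follow} shows that it stays horizontally close to the shadow. Lemma \ref{lm:room} shows that such a path is inside $Q$ until it passes the height of the shadow. Theorem \ref{tm:capture} shows that the evader is captured by then.

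\subsection{Following the shadow}

\begin{lemma}
\label{lm:follow}
Throughout the second stage, $|a-x|\le\frac18$.
\end{lemma}

\begin{IEEEproof}
Put $u=a-x$, so that $u(T_0)=0$. Suppose that $u(t)>0$; the other sign is symmetric. Let $t_0$ be the last zero of $u$ before $t$. Every slot that starts in $(t_0,t]$ selects Right. Hence between $t_0$ and $t$ the DDR does at most three things. First, it finishes its current slot, while $u$ grows by at most $2\cdot\frac1{20}$. Next, it rotates once, while $u$ grows by at most $\frac1{40}$. Finally, it drives with $\dot x=\cos\alpha\ge\lambda$, and $u$ does not grow at all. Therefore $u(t)\le\frac1{10}+\frac1{40}=\frac18$.
\end{IEEEproof}

\subsection{Staying in the environment}

\begin{lemma}
\label{lm:room}
If the shadow $(a,b)$ has $b\ge0$, then $Q$ contains the rectangle $[a-\frac18,a+\frac18]\times[0,b]$.
\end{lemma}

\begin{IEEEproof}
Let $V\subseteq Q$ be the vertical segment from $e(t)$ to $L$. The rectangle equals $\lambda V+(1-\lambda)L$, which lies in $Q$ by convexity.
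\end{IEEEproof}

\subsection{Capturing the evader}

\begin{theorem}
\label{tm:capture}
Let $Q$ be a compact convex planar set of diameter $D$. In the game with turns of duration $1$, the DDR captures the evader from any initial configuration in at most $\lceil 200D^{3/2}\rceil$ steps.
\end{theorem}

\begin{IEEEproof}
The DDR drives for at least half of every slot, so each slot raises $y$ by at least $\frac1{40}\sin\alpha$. We have $y(T_0)=0\le b(T_0)$, and $b\le D$ at all times. By continuity there is a first time $T\ge T_0$ at which $y=b$, and
\[
T\le T_0+\frac{2D}{\sin\alpha}+\frac1{20}\le 200D^{3/2}.
\]
The last inequality uses $\sin\alpha\ge\frac78\alpha$ and $D>2$.

On $[T_0,T]$ we have $0\le y\le b$, so the DDR stays in $Q$ by Lemmas \ref{lm:follow} and \ref{lm:room}. At time $T$ the DDR is within $\frac18$ of the shadow, the shadow is within $\frac14$ of $e(T)$ by (\ref{eq:close}), and $e(T)$ is within $1$ of the evader. Since $\frac18+\frac14+1<2$, the evader has been captured.
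\end{IEEEproof}

Theorem \ref{tm:capture} contains the main theorem of \cite{RI}, because the initial configuration is arbitrary and $D^{3/2}\le D^2$. The duration of a turn entered only in the final distance estimate, so other durations need little extra work.

\begin{corollary}
\label{co:duration}
If the turns have any fixed duration $\epsilon>0$, the DDR captures the evader in at most $\lceil 200D^{3/2}/\epsilon\rceil$ steps.
\end{corollary}

\begin{IEEEproof}
Interpolate with $e(k\epsilon)=e_k$ and play as above until time $T$. Let $\sigma$ be the time then left in the DDR's turn. The evader stands within distance $\frac38+\sigma$ of the DDR. If $\sigma>\frac\pi2$, the DDR rotates by at most $\frac\pi2$ to point its front or rear at the evader, and drives straight toward it. This segment lies in $Q$. Whether or not $\sigma>\frac\pi2$, the distance is at most $\frac38+\frac\pi2<2$ at some moment of this turn.
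\end{IEEEproof}

A remark in \cite{RI} gives the factor $1/\epsilon^2$ for other durations. Corollary \ref{co:duration} yields that bound, $O(D^2/\epsilon^2)$, whenever $\epsilon=O(\sqrt D)$, and in particular for all $\epsilon\le2$. For long turns, the concluding section of \cite{RI} promises only an approach to within distance $\epsilon$. For $\epsilon\ge2$, Theorem \ref{tm:capture} achieves this in $O((D/\epsilon)^{3/2})$ steps if we take $\epsilon/2$ as the unit of length and time.

\section{CONCLUSIONS AND FUTURE WORK}

We showed that a unit disk DDR collides with an equally fast unit disk evader within $O(D^{3/2})$ unit steps in any compact convex planar environment. One scaling of the evader's position supplies both the spare speed and the spare room that the DDR needs. The exponent has a simple source: a slope $\alpha$ costs only about $\alpha^2/2$ in horizontal speed, so a speed advantage of order $1/D$ pays for a climbing rate of order $1/\sqrt D$.

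We have not optimized the constants, and we do not know whether the DDR can match the $O(D\log D)$ capture time of an omnidirectional lion in a disk \cite{ALONSO}. Our argument relies on convexity, so it does not settle the conjecture of \cite{RI} on simply connected environments. Like the strategy of \cite{RI}, ours also assumes unlimited acceleration.

\end{document}
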